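\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\pf}{\noindent\textbf{Proof:} }

\title{Converse Theorems in Spectral Bayesian Network Theory: Dimension-Free Bounds on Depth and Indegree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The graph of a linear Bayesian Network (BN) is known to restrict the eigenvalues of its normalized inverse covariance matrix $\Omega$. We prove results in the opposite direction: the extreme eigenvalues guarantee a simple network that reproduces the variance of every linear combination of the variables within a factor $e^{\pm\eps}$. The depth and indegree obtained do not depend on the number of variables. For an arbitrary $\Omega$ of condition number $\kappa$, depth $\eps^{-2-o(1)}\log^2(2\kappa)$ suffices, and depth of order $\eps^{-2}\log\kappa$ can be necessary. This is an ordered form of the Kadison--Singer paving theorem, with exponentially fewer parts in $\kappa$ than an ordinary paving needs. If the entrywise absolute value of $\Omega$ has largest eigenvalue $\bar\lambda<2$, then maximum indegree $O\big(\eps^{-2}\log^2\frac{2}{2-\bar\lambda}\big)$ suffices, and the threshold 2 cannot be raised. For any $\bar\lambda$, the pair $(\bar\lambda,\kappa)$ bounds the average indegree.
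\end{abstract}

\textbf{Keywords:} Bayesian Network, Eigenvalue bound, Spectral approximation, Paving, Cholesky factorization, Reversible Markov chain

\textbf{MSC:} 05C50, 15A23, 62H22

\section{Introduction}

The cost of working with a Bayesian Network (BN) is governed by a few global features of its directed acyclic graph (DAG). The maximum indegree determines the size of each local regression and of the search space in structure discovery. The depth determines how many sequential stages are needed to simulate the network, or to learn it one layer at a time. Bounds on these features are usually assumed, and are hard to justify without first learning the graph.

Duttweiler, Thurston and Almudevar \cite{DTA} proposed reading such features from the eigenvalues of the normalized inverse covariance matrix $\Omega$. They identified $\Omega$ as a hypergraph Laplacian, and their bound for such Laplacians gives $\lambda_1(\Omega)\le K+1$ when the maximum indegree is $K$. A hypothesis test followed in \cite{DTA2}. This bound can reject a complexity assumption but cannot support one, a limitation that they point out. Their one converse statement concerns forests and requires an exact symmetry of the spectrum. They also ask which other structural properties are tied to the eigenvalues.

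No bound with room to spare can have an exact converse, because an arbitrarily small perturbation of $\Omega$ makes the DAG complete. We therefore ask whether the eigenvalues guarantee a simple network that is \emph{close} to the given one, in the strong sense that all variances and conditional variances are preserved to a small relative error. We show that they do, uniformly in the number $p$ of variables. Theorem \ref{thm:depth} bounds the depth by a polylogarithm of the condition number of $\Omega$, with no assumption on sparsity or signs. Theorem \ref{thm:indegree} bounds the maximum indegree by a function of one eigenvalue, up to the same threshold 2 that appears in \cite{DTA}. Theorem \ref{thm:edges} bounds the average indegree beyond that threshold.

The closest earlier results concern approximate Cholesky factorization. For diagonally dominant matrices, Lee, Peng and Spielman \cite{LPS} obtain factors with $O(p)$ nonzero entries and solvers whose depth is polylogarithmic in $p$, and Kyng and Sachdeva \cite{KS} obtain sparse factors by random sampling. For Green's functions of elliptic operators, Sch\"afer, Katzfuss and Owhadi \cite{SKO} use a number of parents polylogarithmic in $p$. Spectral sparsification of undirected Gaussian models is studied in \cite{EAR}. These results need no bound on the condition number, but they apply to special classes of matrices, and their bounds on depth or maximum indegree grow with $p$. We know of no earlier dimension-free bound on either quantity in terms of eigenvalues. Our proofs build on the solution of the Kadison--Singer problem by Marcus, Spielman and Srivastava \cite{MSS}.

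Section 2 collects definitions and the published results that we use. Section 3 introduces ordered pavings and relates them to depth. Section 4 states the main theorems, which are proved in the Appendices, and Section 5 describes what remains open.

\section{Background}

Throughout, $0<\eps\le 1/4$, $\|\cdot\|$ is the Euclidean or operator norm, and $C$ is an absolute constant that may change from line to line. We write $|M|$ for the \emph{entrywise} absolute value of $M$. For symmetric matrices, $M\preceq N$ means that $N-M$ is positive semidefinite, and $M\approx_t N$ means that $e^{-t}N\preceq M\preceq e^tN$.

\subsection{Linear Bayesian Networks}

\begin{dfn}
Let $G$ be a DAG on $V=\{1,\dots,p\}$ with weighted adjacency matrix $A$. A \textit{linear BN} following $G$ is a random vector satisfying $X=A^TX+\xi$, where the errors $\xi_v$ are independent and centered, with variances $\sigma_v^2>0$. Its \textit{depth} is the largest number of vertices on a directed path of $G$.
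\end{dfn}

By Theorem 1 of \cite{DTA}, the inverse covariance matrix of such a network is $HH^T$, where $H=(I-A)\diag(\sigma_v^{-1})$ is the incidence matrix of its structural hypergraph. Column $v$ of $H$ is supported on $v$ and its parents. Conversely, let $H$ be invertible and triangular in some ordering of $V$. Dividing each column by its diagonal entry shows that $HH^T$ is the inverse covariance matrix of a linear BN with these parent sets.

\begin{dfn}
Let $X$ be any random vector with positive definite covariance matrix $\Sigma$. Its \textit{normalized inverse covariance matrix} is
\[
\Omega=\diag(\Sigma^{-1})^{-1/2}\,\Sigma^{-1}\diag(\Sigma^{-1})^{-1/2}.
\]
With eigenvalues listed in decreasing order, we put
\[
\kappa=\frac{\lambda_1(\Omega)}{\lambda_p(\Omega)},\qquad \bar\lambda=\lambda_1(|\Omega|),\qquad \nu=\max_v\,(\Omega^{-1})_{vv}.
\]
\end{dfn}

The number $\nu$ is the largest variance inflation factor, and $1\le\nu\le1/\lambda_p(\Omega)\le\kappa$.

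\begin{dfn}
An \textit{$\eps$-approximation} of $X$ is a linear BN on the same vertex set whose covariance matrix satisfies $\tilde\Sigma\approx_\eps\Sigma$.
\end{dfn}

This condition is equivalent to $\tilde\Sigma^{-1}\approx_\eps\Sigma^{-1}$. It is unaffected by rescaling the coordinates of both vectors, so we may assume $\Sigma^{-1}=\Omega$ when convenient.

\subsection{Schur Complements}

\begin{dfn}
For a positive definite $M$ and disjoint $S,T\subseteq V$, let
\[
M_{T|S}=M_{TT}-M_{TS}M_{SS}^{-1}M_{ST}.
\]
The \textit{pivots} of $M$ along an ordered partition $(V_1,\dots,V_r)$ of $V$ are the matrices $M_{V_j|V_1\cup\dots\cup V_{j-1}}$. Empty parts are allowed and ignored.
\end{dfn}

The following facts are standard \cite{Zhang}.

\begin{lem}\label{lem:schur}
Let $M$ be positive definite.
\begin{itemize}
\item[(a)] $M_{T|S}\preceq M_{TT}$ and $(M_{T|S})^{-1}\preceq(M^{-1})_{TT}$. In particular, the eigenvalues of a pivot lie between the extreme eigenvalues of $M$.
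\item[(b)] If $M\preceq N$, then $M_{T|S}\preceq N_{T|S}$.
\item[(c)] The pivots of $M^{-1}$ along the reversed partition are the inverses of the pivots of $M$.
\item[(d)] If a part is replaced by an ordered partition of itself, the new pivots are the pivots of the old pivot.
\item[(e)] There is a unique factorization $M=LPL^T$ with $P$ block diagonal and $L$ block lower triangular with identity diagonal blocks. The blocks of $P$ are the pivots.
\end{itemize}
\end{lem}

\subsection{The Kadison--Singer Theorem}

We use three published forms of this theorem.

\begin{lem}[Marcus, Spielman and Srivastava \cite{MSS}]\label{lem:mss}
If $z_1,\dots,z_n$ are independent, finitely supported random vectors with $\sum\E z_iz_i^T=I$ and $\E\|z_i\|^2\le\delta$, then $\|\sum z_iz_i^T\|\le(1+\sqrt\delta)^2$ with positive probability.
\end{lem}

The hypothesis $\sum\E z_iz_i^T\preceq I$ is enough, since the deficit can be filled with short deterministic vectors.

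\begin{lem}[Kyng, Luh and Song \cite{KLS}]\label{lem:kls}
For any vectors $y_v$, $v\in V$, and any $\alpha\in[0,1]$, there is $S\subseteq V$ with
\[
\Big\|\sum_{v\in S}y_vy_v^T-\alpha\sum_{v\in V}y_vy_v^T\Big\|\le4\,\Big\|\alpha(1-\alpha)\sum_{v\in V}\|y_v\|^2y_vy_v^T\Big\|^{1/2}.
\]
\end{lem}

\begin{lem}[Ravichandran and Srivastava \cite{RS}]\label{lem:paving}
If $E$ is symmetric with zero diagonal and $0<\eta<1$, then $V$ has a partition into at most $C\eta^{-2}$ parts $T$, each with $\|E_{TT}\|\le\eta\|E\|$.
\end{lem}

\section{The Inverse Covariance Matrix and Ordered Pavings}

A paving asks that the diagonal blocks of a matrix be nearly diagonal. The notion suited to BNs asks this of the pivots.

\begin{dfn}
A positive definite matrix $M$ is \textit{$t$-flat} if $M\approx_tD$ for some positive diagonal matrix $D$. An \textit{ordered $t$-paving} of $M$ is an ordered partition along which every pivot is $t$-flat.
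\end{dfn}

Both notions are unchanged when $M$ is replaced by $DMD$ with $D$ positive diagonal.

\begin{thm}\label{thm:equiv}
$X$ has an $\eps$-approximation of depth at most $r$ if and only if $\Omega$ has an ordered $\eps$-paving with $r$ parts.
\end{thm}

\pf Assume $\Sigma^{-1}=\Omega$. Given an ordered $\eps$-paving, write $\Omega=LPL^T$ as in Lemma \ref{lem:schur}(e), and choose a diagonal $D\approx_\eps P$. Then $LDL^T\approx_\eps\Omega$. In the network with incidence matrix $LD^{1/2}$, the parents of a vertex lie in strictly later parts, so the depth is at most $r$.

Conversely, take an $\eps$-approximation of depth at most $r$, with inverse covariance matrix $(I-A)D(I-A)^T$. Put $v$ in $V_j$ if the longest directed path starting at $v$ has $j$ vertices. Then $I-A$ is block lower triangular with identity diagonal blocks, so the pivots of $(I-A)D(I-A)^T$ are diagonal. By Lemma \ref{lem:schur}(b), the pivots of $\Omega$ are $\eps$-flat. $\blacksquare$

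\section{How Eigenvalues Limit Bayesian Network Complexity}

\subsection{The Condition Number and Depth}

Our first main result holds for every covariance matrix. It is proved in Appendix A.

\begin{thm}\label{thm:depth}
The following statements hold.
\begin{itemize}
\item[(a)] Every $X$ has an $\eps$-approximation of depth at most
\[
C\,\eps^{-2}\log^C(2/\eps)\,\log(2\nu)\log(2\kappa)\;\le\;C\,\eps^{-2}\log^C(2/\eps)\,\log^2(2\kappa).
\]
\item[(b)] For each $\kappa_0\ge64$ there is an $X$ with $\kappa\le\kappa_0$ for which every $\eps$-approximation has depth at least $(\log\kappa_0)/(50\eps^2)$.
\item[(c)] For each $\kappa_0>1$ there is an $X$ with $\kappa=\kappa_0$ and $\nu\le2$ for which every $\eps$-approximation has depth at least $(\log\kappa_0)/(2\eps)$.
\end{itemize}
\end{thm}

Thus the exponent of $\eps$ is optimal, and the dependence on $\kappa$ lies between $\log\kappa$ and $\log^2\kappa$. For fixed $\eps$ and $\nu\le2$, the worst-case depth has order exactly $\log(2\kappa)$.

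The ordering is responsible for the logarithms. In the example for part (c), making the diagonal blocks flat would take at least $(\kappa-1)/(e^{2\eps}-1)$ parts. The use of the Kadison--Singer theorem cannot be avoided either. Let $E$ be symmetric with zero diagonal and $\|E\|\le1$, and apply part (a) to $\Omega=I+tE$ with $\eps=t^2$ and $t$ small. Each pivot is within $O(t^2)$ of the corresponding diagonal block, so we obtain a partition with $\|E_{TT}\|=O(t)$ whose size depends only on $t$. This is the paving theorem.

\subsection{The Largest Eigenvalue and Indegree}

Applying the hypergraph bound in Appendix A of \cite{DTA} to the absolute values of the weights shows that maximum indegree $K$ forces $\bar\lambda\le K+1$. When $K=1$, a change of signs turns $\Omega$ into $|\Omega|$, and the spectral symmetry proved in \cite{DTA} gives $\bar\lambda=2-\lambda_p(\Omega)<2$. The condition $\bar\lambda<2$ is known as walk-summability \cite{MJW}. It also holds for many dense models, including all those with nonnegative partial correlations. The next theorem is a converse for this whole range.

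\begin{thm}\label{thm:indegree}
If $\bar\lambda<2$, then $X$ has an $\eps$-approximation with maximum indegree at most
\[
\frac{C}{\eps^2}\,\log^2\frac{2}{2-\bar\lambda}.
\]
\end{thm}

The absolute values are necessary, and the threshold cannot be raised.

\begin{prop}\label{prop:examples}
Let $p=2m$ with $m$ a power of 2.
\begin{itemize}
\item[(a)] There is an $X$ for which $\Omega$ has only the eigenvalues $1/2$ and $3/2$, and every $\eps$-approximation has maximum indegree at least $\sqrt m/6-1$.
\item[(b)] For each $\lambda>2$ there is an $X$ with $\bar\lambda\le\lambda$ for which every $\eps$-approximation has maximum indegree at least $m-1$.
\end{itemize}
\end{prop}

Theorem \ref{thm:indegree} and Proposition \ref{prop:examples} are proved in Appendix B.

\subsection{Beyond the Threshold}

Above 2 the largest eigenvalue alone gives no bound on the maximum indegree. Together with the condition number it still guarantees a sparse network. We derive this from Theorem \ref{thm:depth} in Appendix C.

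\begin{thm}\label{thm:edges}
Let $\bar\lambda\le\Lambda$ and $K=(2\kappa/\eps)^{C\kappa\log(2\Lambda)}$. Then $X$ has an $\eps$-approximation with at most $Kp$ edges whose depth obeys the bound of Theorem \ref{thm:depth}(a). If every row sum of $|\Omega|$ is at most $\Lambda$, this network can be chosen with maximum indegree at most $K$.
\end{thm}

In particular, a well-conditioned Gaussian Markov random field on any graph of bounded degree is approximated by a BN of bounded indegree and bounded depth.

\section{Discussion and Future Work}

These results supply the direction that the spectral approach lacked. A bound on one or two extreme eigenvalues justifies restricting attention to shallow or sparse networks, at a known cost in accuracy and for any number of variables. The guarantee concerns covariances. The approximating DAG need not be the causal one, and Theorem \ref{thm:depth} shows that very long causal chains in a well-conditioned model cannot be established from covariances known only to a fixed relative accuracy.

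We have not closed the gap between $\log\kappa$ and $\log^2\kappa$ in Theorem \ref{thm:depth}, and we do not claim that the rates in Theorems \ref{thm:indegree} and \ref{thm:edges} are optimal. We also do not know whether $\bar\lambda$ and $\kappa$ bound the maximum indegree without the condition on row sums. Finally, our theorems are existence statements with large constants. The recent polynomial-time algorithms for the Kadison--Singer problem \cite{EJ,JSS} are a natural starting point for making them constructive.

\newpage
\appendix

\section*{Appendix A: Theorem 2}
\def\thesection{A}
\setcounter{subsection}{0}

We build an ordered paving by successive refinement, using Lemma \ref{lem:schur}(d) without further comment. The first refinement controls the diagonals of each pivot and of its inverse. This forces the eigenvectors of extreme eigenvalues to be spread out, and the second refinement then removes those eigenvalues at a geometric rate.

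\subsection{Splitting by Volume}

The first step uses the maximum volume principle from rank-revealing factorizations \cite{Pan}.

\begin{lem}\label{lem:volume}
For each $\theta>0$, the matrix $\Omega$ has an ordered partition into at most $1+\log\nu/\log(1+\theta)$ parts such that every pivot is a positive multiple of a matrix $M$ with $M_{vv}\le1+\theta$ and $(M^{-1})_{vv}\le1$ for all $v$.
\end{lem}

\pf Say that $M$ has type $(a,b)$ if $(M^{-1})_{vv}\le1/a$ and $M_{vv}\le b$ for all $v$. Given such an $M$ and $t>0$, choose $S$ to maximize $t^{-|S|}\det M_{SS}$, the empty determinant being 1, and let $T$ be the complement of $S$. Adding one vertex to $S$, or deleting one, cannot increase this quantity. Therefore
\[
(M_{T|S})_{vv}\le t\quad(v\in T),\qquad\big((M_{SS})^{-1}\big)_{vv}\le1/t\quad(v\in S).
\]
With Lemma \ref{lem:schur}(a), this says that $M_{SS}$ has type $(t,b)$ and $M_{T|S}$ has type $(a,t)$.

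The matrix $\Omega$ has type $(1/\nu,1)$. Put $t_j=(1+\theta)^{-j}$, and let $J\ge1$ be least with $t_J\le1/\nu$. Split with $t=t_1,\dots,t_{J-1}$ in turn, each time working on the last pivot. The $j$th pivot then has type $(t_j,t_{j-1})$, and we divide it by $t_j$. $\blacksquare$

\subsection{Removing Extreme Eigenvalues}

Fix $\theta=10^{-8}$ and let $g(x)=x+x^{-1}-2$, which is nonnegative for $x>0$. Call a positive definite matrix $M$ \textit{balanced} if $g(M)_{vv}\le\theta$ for all $v$. The matrices in Lemma \ref{lem:volume} are balanced. So is the inverse of a balanced matrix and, by Lemma \ref{lem:schur}(a), so is each of its pivots.

\begin{lem}\label{lem:peel}
If $M$ is balanced and $U=\|M\|\ge769$, there is a partition $(S,T)$ with
\[
\tfrac14I\preceq M_{SS}\preceq384I\qquad\text{and}\qquad\|M_{T|S}\|\le U/2.
\]
\end{lem}

\pf Let $Q$ be the spectral projection of $M$ for the interval $(0,1/2]$. Since $g\ge1/2$ there, $Q_{vv}\le2\theta$. The matrix $N=M+768Q$ therefore satisfies $\|N\|=U$ and $N_{vv}\le2+1537\theta\le4$. Apply Lemma \ref{lem:kls} with $y_v=N^{1/2}e_v$ and $\alpha=256/U$. As $\sum y_vy_v^T=N$, we obtain a set $S$ with
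\begin{equation}\label{eq:kls}
\Big\|\sum_{v\in S}y_vy_v^T-\alpha N\Big\|\le4\sqrt{4\alpha U}=128.
\end{equation}

The Gram matrix of $(y_v)_{v\in S}$ is $N_{SS}$, so $\|N_{SS}\|\le256+128=384$. Hence $\|M_{SS}\|\le384$ and $\|Q_{SS}\|\le1/2$. Since $M\succeq\frac12(I-Q)$, we also have $M_{SS}\succeq\frac14I$.

Let $T$ be the complement of $S$, and let $\Pi$ be the projection onto the orthogonal complement of $\{y_v:v\in S\}$. The Gram matrix of $(\Pi y_v)_{v\in T}$ is $N_{T|S}$, so $\|N_{T|S}\|=\|\Pi N\Pi\|$. Multiplying the matrix in \eqref{eq:kls} by $\Pi$ on both sides gives $\alpha\|\Pi N\Pi\|\le128$. Thus $\|M_{T|S}\|\le\|N_{T|S}\|\le U/2$, by Lemma \ref{lem:schur}(b). $\blacksquare$

\begin{lem}\label{lem:bounded}
A balanced matrix $M$ of condition number at most $\kappa$ has an ordered partition into at most $1+2\log_2\kappa$ parts whose pivots have all eigenvalues in $[1/769,769]$.
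\end{lem}

\pf The diagonal entries of $M$ are at most 3, so $\|M\|\le3\kappa$. Apply Lemma \ref{lem:peel} repeatedly to the last pivot until its norm is below 769. This takes at most $\log_2\kappa$ steps, and the pivots that are split off have eigenvalues in $[1/4,384]$.

Call the remaining pivot $M'$. Its inverse is balanced and has condition number at most $\kappa$, so the same procedure applies to $(M')^{-1}$. The final pivot has norm below 769 by construction, and its inverse has norm below 769 by Lemma \ref{lem:schur}(a). By Lemma \ref{lem:schur}(c), reversing this second partition gives the required partition of $M'$. $\blacksquare$

\subsection{Flattening}

\begin{lem}\label{lem:coarse}
A balanced matrix $M$ with eigenvalues in $[1/769,769]$ has an ordered $\frac1{100}$-paving with at most $C$ parts.
\end{lem}

\pf Let $f(x)=|x-x^{-1}|$ and $F=f(M)$. On the spectrum of $M$ we have $f^2=g(g+4)\le772g$, so $F_{vv}\le\sqrt{(F^2)_{vv}}\le\sqrt{772\theta}\le1/200$. Also $\|F-\diag F\|\le769$. Lemma \ref{lem:paving} gives a partition into at most $C$ parts $T$ with $\|F_{TT}\|\le1/100$. Order it arbitrarily. Both $M$ and $M^{-1}$ are at most $I+F$ in the order $\preceq$. By Lemma \ref{lem:schur}(a), each pivot and its inverse have norm at most $1.01\le e^{1/100}$. $\blacksquare$

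\begin{lem}\label{lem:fine}
If $M$ is $t$-flat, $t\le1/100$ and $4t^2\le s\le t$, then $M$ has an ordered $s$-paving with at most $C(t/s)^2$ parts.
\end{lem}

\pf After rescaling, $M\approx_tI$. Let $D=\diag M$ and $E=M-D$, so that $\|E\|\le e^t-e^{-t}\le3t$. Lemma \ref{lem:paving} with $\eta=s/(12t)$ gives at most $C(t/s)^2$ parts $T$ with $\|E_{TT}\|\le s/4$. Order them arbitrarily. If $S$ is the union of the parts before $T$, then $M_{TS}$ is a submatrix of $M-I$, and
\[
\|M_{T|S}-D_{TT}\|\le s/4+e^t(e^t-1)^2\le s/4+1.1t^2\le0.55s.
\]
As $D\succeq e^{-t}I$, the pivot lies between $(1-0.6s)D_{TT}$ and $(1+0.6s)D_{TT}$. It is therefore $s$-flat. $\blacksquare$

\subsection{Proof of Theorem 2}

\pf By Theorem \ref{thm:equiv}, it suffices to count the parts in ordered $\eps$-pavings of $\Omega$.

We begin with part (a). Lemmas \ref{lem:volume}, \ref{lem:bounded} and \ref{lem:coarse}, applied in turn, give an ordered $\frac1{100}$-paving with at most $C\log(2\nu)\log(2\kappa)$ parts. If $\eps<1/100$, put $t_0=1/100$ and $t_{i+1}=\max(4t_i^2,\eps)$. Until the sequence reaches $\eps$ we have $4t_i=25^{-2^i}$, so $t_n=\eps$ for some $n\le1+\log_2\log(1/\eps)$. Refining $n$ times by Lemma \ref{lem:fine} multiplies the number of parts by at most
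\[
\prod_{i<n}C(t_i/t_{i+1})^2=C^n(t_0/\eps)^2\le C\eps^{-2}\log^C(2/\eps).
\]

For part (b), note that every positive definite matrix with unit diagonal occurs as $\Omega$. Let $\delta=4/\sqrt{\kappa_0}\le1/2$, let $n$ be large, and put $p=\lfloor(1-\delta)n\rfloor$. Take $\Omega$ to be the Gram matrix of independent uniform unit vectors $u_1,\dots,u_p\in\mathbb R^n$. These are normalized Gaussian vectors whose lengths concentrate uniformly, so by \cite{BY} the extreme eigenvalues converge in probability to $(1\pm\sqrt{1-\delta})^2$. The ratio of these limits is less than $16/\delta^2=\kappa_0$.

An $\eps$-flat matrix $P$ can be rescaled so that $P+P^{-1}\preceq2\cosh(\eps)I$, which gives $P_{vv}(P^{-1})_{vv}\le\cosh^2\eps$. Thus, if $P$ is a Gram matrix, each vector has at most a fraction $\tanh^2\eps\le\eps^2$ of its squared length in the span of the others.

Fix $S\subseteq V$, and put $m=n-|S|\ge\delta n$ and $k=\lceil2\eps^2m\rceil$. Fix disjoint sets $T_1,T_2$ of size $k$ outside $S$, and condition on the vectors indexed by $S\cup T_1$. Project onto the $m$-dimensional space orthogonal to the vectors of $S$. The vectors of $T_1$ span a $k$-dimensional subspace, and those of $T_2$ have independent uniform directions. By Lemma 2.2 of \cite{DG}, a uniform direction has at most a fraction $k/(2m)$ of its squared length in that subspace with probability at most $(\sqrt e/2)^{k/2}\le e^{-k/11}$. Hence $\Omega_{T_1\cup T_2|S}$ is $\eps$-flat with probability at most $e^{-k^2/11}$.

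There are at most $4^n$ triples $(S,T_1,T_2)$, and $k\ge2\eps^2\delta n$. So for large $n$ there is an outcome with $\kappa\le\kappa_0$ in which none of these matrices is $\eps$-flat. Principal submatrices of flat matrices are flat. Therefore, in any ordered $\eps$-paving, the part following $S$ has fewer than $2k\le5\eps^2m$ elements. Each part thus multiplies $m$ by at least $1-5\eps^2\ge e^{-7\eps^2}$, and a paving with $r$ parts has $e^{-7\eps^2r}\le\delta+1/n$. Since $\log(1/\delta)\ge\frac16\log\kappa_0$, part (b) follows for large $n$.

For part (c), let $\Omega=(I+\beta\mathbf 1\mathbf 1^T)/(1+\beta)$ with $\beta=(\kappa_0-1)/p$, and take $p\ge2$ so large that $\beta\le2\eps$. Then $\kappa=\kappa_0$ and $\nu\le1+\beta\le2$. If $|S|=a$ and $|T|=b$, the pivot $\Omega_{T|S}$ is proportional to $I+\frac{\beta}{1+\beta a}\mathbf 1\mathbf 1^T$. When it is $\eps$-flat, averaging over permutations of $T$ shows that the diagonal matrix can be taken to be scalar. For $b\ge2$ this gives
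\[
\frac{1+\beta(a+b)}{1+\beta a}\le e^{2\eps},
\]
and for $b=1$ the same bound follows from $\beta\le2\eps$. The product of these ratios over all parts is $\kappa_0$, so $r\ge(\log\kappa_0)/(2\eps)$. $\blacksquare$

\section*{Appendix B: Theorem 3}
\def\thesection{B}
\setcounter{subsection}{0}

We write each column of an exact incidence matrix as an expectation over a random walk, and replace the expectation by an average of $K$ samples. The main point is to sample so that the errors in different columns do not accumulate.

\subsection{Sampling Columns}

\begin{lem}\label{lem:sample}
Let $\zeta_1,\dots,\zeta_p$ be finitely supported random vectors with $\E\|\zeta_v\|^2\le a$ and $\sum_v\E\zeta_v\zeta_v^T\preceq bI$. For each $K\ge1$ there are vectors $\bar\zeta_v$, each an average of $K$ possible values of $\zeta_v$, such that the matrix with columns $\bar\zeta_v-\E\zeta_v$ has norm at most $(\sqrt a+\sqrt b)/\sqrt K$.
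\end{lem}

\pf Let $\bar\zeta_v$ be the mean of $K$ independent copies of $\zeta_v$, independently over $v$. Apply Lemma \ref{lem:mss} to $z_v=\sqrt{K/b}\,(\bar\zeta_v-\E\zeta_v)$ with $\delta=a/b$. $\blacksquare$

\begin{lem}\label{lem:perturb}
Let $H,\tilde H$ be square, and let $\Theta=HH^T$ be positive definite. If $\|\Theta^{-1/2}(\tilde H-H)\|\le\eps/3$, then $\tilde H\tilde H^T\approx_\eps\Theta$.
\end{lem}

\pf The matrix $\Theta^{-1/2}H$ is orthogonal. So the singular values of $\Theta^{-1/2}\tilde H$ lie in $[1-\eps/3,1+\eps/3]\subseteq[e^{-\eps/2},e^{\eps/2}]$. $\blacksquare$

\subsection{A Signed Random Walk}

Let $\rho=\bar\lambda-1$. If $\rho=0$ then $\Omega=I$, so assume $0<\rho<1$. The Perron vectors of the irreducible blocks of $|\Omega|$ give a positive vector $w$ with $|\Omega|w\le\bar\lambda w$. Rescale $X$ so that $\Sigma^{-1}=\Theta:=\diag(w)\,\Omega\diag(w)$. Then
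\[
\gamma_i:=\Theta_{ii}-\sum_{j\ne i}|\Theta_{ij}|\ge(1-\rho)\Theta_{ii}.
\]

Following the double cover construction of Gremban \cite{Gre}, define a Markov chain $(W_t)$ on $\{0,\pm e_1,\dots,\pm e_p\}\subset\mathbb R^p$. From $se_i$, where $s=\pm1$, it moves to $-s\operatorname{sgn}(\Theta_{ij})e_j$ with probability $|\Theta_{ij}|/\Theta_{ii}$ for each $j\ne i$, and otherwise to 0. From 0 it moves to each of $\pm e_i$ with probability proportional to $\gamma_i$. The chain is symmetric under $u\mapsto-u$, and it is reversible for the measure
\[
\pi(\pm e_i)=\Theta_{ii}/2,\qquad\pi(0)=\textstyle\sum_i\gamma_i.
\]
We write $\Prob_v,\E_v$ for the chain started at $e_v$. We write $\E_\pi$ for integration over the two-sided stationary chain, without normalizing $\pi$. For $x\in\mathbb R^p$ put $Y_t=x^TW_t$ and $\operatorname{osc}(a,b)=\max_{a\le s,t\le b}|Y_s-Y_t|$.

The next bound comes from the forward and backward martingale method of \cite{LZ,NPSS}.

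\begin{lem}\label{lem:maximal}
For $m\ge1$ we have $\E_\pi\operatorname{osc}(0,m)^2\le Cm\,x^T\Theta x$.
\end{lem}

\pf Direct expansion gives $\mathcal D:=\E_\pi(Y_1-Y_0)^2=2x^T\Theta x$. Let $h(u)=\E[Y_1-Y_0\mid W_0=u]$, and put
\[
Z_t=\sum_{s=0}^{t-1}\big(Y_{s+1}-Y_s-h(W_s)\big),\qquad Z'_t=\sum_{s=t}^{m-1}\big(Y_s-Y_{s+1}-h(W_{s+1})\big).
\]
Then $Z$ is a martingale and, by reversibility, $Z'$ is a martingale in reversed time. Their increments have second moment at most $\mathcal D$. By Doob's inequality, $\E_\pi\max_{t\le m}Z_t^2$ and $\E_\pi\max_{t\le m}(Z'_t)^2$ are at most $4m\mathcal D$. Also $\E_\pi\max_{t\le m}h(W_t)^2\le(m+1)\mathcal D$. The result follows from the identity
\[
2(Y_t-Y_0)=Z_t-Z'_0+Z'_t+h(W_0)-h(W_t).\quad\blacksquare
\]

\subsection{Choosing the Order}

For $S\subseteq V$ let $\Theta^S=\Theta_{S|V\setminus S}=(\Sigma_{SS})^{-1}$, padded with zeros. Let $\ell_S$ be the first time $t\ge1$ at which $W_t\in\{0\}\cup\{\pm e_u:u\in S\}$. Expanding the inverse in the Schur complement as a sum over walks gives
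\begin{equation}\label{eq:walk}
\Theta^Se_v=\Theta_{vv}\,\E_v[e_v-W_{\ell_S}]\qquad(v\in S).
\end{equation}

\begin{lem}\label{lem:order}
Every nonempty $S$ contains a vertex $v$ with
\[
\Theta_{vv}\,\E_v\|\Sigma^{1/2}(e_v-W_{\ell_S})\|^2\le2.
\]
\end{lem}

\pf Reversing paths shows that $\Theta_{vv}\Prob_v(W_{\ell_S}=\pm e_u)$ is symmetric in $u,v\in S$. Hence $\sum_{v\in S}\Theta_{vv}\E_vY_{\ell_S}^2\le\sum_{u\in S}\Theta_{uu}x_u^2$. Expanding the square and using \eqref{eq:walk}, we get
\[
\sum_{v\in S}\Theta_{vv}\,\E_v(x_v-Y_{\ell_S})^2\le2x^T\Theta^Sx.
\]
Sum this over the columns $x$ of $\Sigma^{1/2}$. The right side becomes $2\tr(\Theta^S\Sigma)=2|S|$, and the claim follows by averaging over $v$. $\blacksquare$

\medskip

A similar averaging over vertices is used in \cite{KS}. We place the vertex given by Lemma \ref{lem:order} last, remove it, and repeat. After relabeling, the lemma holds for each $v$ with $S=[v]=\{1,\dots,v\}$. Put $d_v=\Theta^{[v]}_{vv}$, and let $H$ have columns $h_v=d_v^{-1/2}\Theta^{[v]}e_v$. Since $\Theta^{[v]}-h_vh_v^T=\Theta^{[v-1]}$, the matrix $H$ is triangular with $HH^T=\Theta$.

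Define levels by $\lev(\pm e_i)=i$ and $\lev(0)=0$. For the chain started at $e_v$ write $\ell=\ell_{[v]}$, and put
\[
a_v=\Prob_v(\lev W_\ell<v)>0,\qquad b_v=\Prob_v(W_\ell=-e_v).
\]
Let $\tau$ be the first time that the level is below $v$. Let $\sigma$ be the last time before $\tau$ at level $v$, say $W_\sigma=se_v$, and set $\Delta_v=s(W_\sigma-W_\tau)$. This vector is supported on $v$ and at most one smaller index.

The successive excursions from level $v$, each multiplied by its starting sign, are independent copies of $(W_t)_{0\le t\le\ell}$, observed until one ends below level $v$. So $\Delta_v$ has the law of $e_v-W_\ell$ given $\lev W_\ell<v$. By \eqref{eq:walk}, $d_v=\Theta_{vv}(a_v+2b_v)$ and
\begin{equation}\label{eq:column}
h_v=\frac{2b_v\Theta_{vv}}{\sqrt{d_v}}\,e_v+\sqrt{m_v}\,\E_v\Delta_v,\qquad m_v:=\frac{(a_v\Theta_{vv})^2}{d_v}\le a_v\Theta_{vv}.
\end{equation}
Lemma \ref{lem:order} now gives
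\begin{equation}\label{eq:trace}
m_v\,\E_v\|\Sigma^{1/2}\Delta_v\|^2\le2.
\end{equation}

\subsection{Walks of a Given Length}

For $n=1,2,4,\dots$, let $\mathcal A_n$ be the event $n\le\tau<2n$, and put
\[
R_n(x)=\sum_vm_v\,\Prob_v(\mathcal A_n)\,\E_v\big[(x^T\Delta_v)^2\,\mathbf 1_{\mathcal A_n}\big],\qquad c_n=\min(1,n\rho^{n-1})^{1/2}.
\]

\begin{lem}\label{lem:scale}
For all $x$ and $n$ we have $R_n(x)\le Cc_n^2\,x^T\Theta x$.
\end{lem}

\pf On $\mathcal A_n$ we have $|x^T\Delta_v|\le\operatorname{osc}(0,2n)$. Every step from a nonzero state reaches 0 with probability at least $1-\rho$, so $\Prob_v(\mathcal A_n)\le\rho^{n-1}$. Since $m_v\le\Theta_{vv}$, Lemma \ref{lem:maximal} gives $R_n(x)\le Cn\rho^{n-1}x^T\Theta x$. It remains to prove that $R_n(x)\le Cx^T\Theta x$.

The time $\tau$ is the total length $\ell_1+\ell_2+\cdots$ of a geometric number of excursions, with mean number $1/a_v$. Since $\mathbf 1_{\{\tau\ge n\}}\le\sum_i\min(\ell_i/n,1)$, Wald's identity gives
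\begin{equation}\label{eq:wald}
m_v\,\Prob_v(\mathcal A_n)\le\Theta_{vv}\,\E_v\min(\ell/n,1).
\end{equation}

In the stationary chain, let $\mathcal B_i$ be the event that $\lev W_{i+t}\ge\lev W_i$ for all $0\le t<n$, and let $\ell_i^-$ be the least $t\ge1$ with $\lev W_{i-t}\le\lev W_i$. Given $W_0$, the past and the future are independent copies of the chain. So \eqref{eq:wald} and the sign symmetry give
\[
R_n(x)\le\E_\pi\big[\min(\ell_0^-/n,1)\,\mathbf 1_{\mathcal B_0}\operatorname{osc}(0,2n)^2\big].
\]
By stationarity we may average over the shifts $i=0,\dots,n-1$, obtaining
\[
R_n(x)\le\frac1n\,\E_\pi\Big[\operatorname{osc}(0,3n)^2\sum_{i=0}^{n-1}\min(\ell_i^-/n,1)\,\mathbf 1_{\mathcal B_i}\Big].
\]
Let $i_1<i_2<\cdots$ be the indices in this range for which $\mathcal B_i$ holds. The event $\mathcal B_{i_j}$ implies $\lev W_{i_j}\le\lev W_{i_{j+1}}$, and so $\ell^-_{i_{j+1}}\le i_{j+1}-i_j$. The first term of the sum is at most 1, and the remaining terms telescope to at most 1. Lemma \ref{lem:maximal} completes the proof. $\blacksquare$

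\subsection{Proof of Theorem 3}

\pf Let $\Gamma=\sum_nc_n$, summed over powers of 2. For $n\ge(1-\rho)^{-2}$ we have $n\rho^{n-1}\le ne^{1-\sqrt n}$, and so
\[
1\le\Gamma\le C\log\frac2{1-\rho}=C\log\frac2{2-\bar\lambda}.
\]

Let $\mu_v$ be the law of $\Delta_v$, which has finite support, and let $\mu_{v,n}(y)=\Prob_v(\Delta_v=y,\ \mathcal A_n)$. Choose a probability distribution $q_v$ on the same support with
\[
q_v\ge\frac12\mu_v+\frac1{2\Gamma}\sum_n\frac{c_n\,\mu_{v,n}}{\Prob_v(\mathcal A_n)},
\]
where terms with $\Prob_v(\mathcal A_n)=0$ are omitted. This is possible because the right side has total mass at most 1. Draw $y$ from $q_v$ and set
\[
\zeta_v=\sqrt{m_v}\,\frac{\mu_v(y)}{q_v(y)}\,\Sigma^{1/2}y.
\]
Then $\E\zeta_v=\sqrt{m_v}\,\Sigma^{1/2}\E_v\Delta_v$. Since $q_v\ge\mu_v/2$, inequality \eqref{eq:trace} gives $\E\|\zeta_v\|^2\le4$.

The Cauchy--Schwarz inequality, applied to $\mu_v=\sum_n\mu_{v,n}$, gives
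\[
\frac{\mu_v(y)^2}{q_v(y)}\le2\Gamma\sum_n\frac{\Prob_v(\mathcal A_n)\,\mu_{v,n}(y)}{c_n}.
\]
For any $z$, put $x=\Sigma^{1/2}z$, so that $x^T\Theta x=\|z\|^2$. By Lemma \ref{lem:scale},
\[
\sum_v\E(z^T\zeta_v)^2\le2\Gamma\sum_n\frac{R_n(x)}{c_n}\le C\Gamma^2\|z\|^2.
\]

Apply Lemma \ref{lem:sample}, and form $\tilde H$ by replacing the term $\sqrt{m_v}\,\E_v\Delta_v$ in \eqref{eq:column} with $\Sigma^{-1/2}\bar\zeta_v$. Column $v$ of $\tilde H$ is supported on $v$ and at most $K$ smaller indices, and
\[
\|\Theta^{-1/2}(\tilde H-H)\|\le C\Gamma/\sqrt K.
\]
This is at most $\eps/3$ for some $K\le C\Gamma^2/\eps^2$. By Lemma \ref{lem:perturb}, $\tilde H\tilde H^T\approx_\eps\Theta$. In particular the triangular matrix $\tilde H$ is invertible, so it defines the required network. $\blacksquare$

\subsection{Proof of Proposition 1}

\pf For (a), let $F$ be a Hadamard matrix of order $m$, and put
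\[
Z=\frac1{\sqrt m}\begin{pmatrix}0&F\\F^T&0\end{pmatrix},\qquad\Omega=I+\tfrac12Z.
\]
The eigenvalues of $Z$ are $\pm1$, each with multiplicity $m$. Suppose that $HH^T\approx_\eps\Omega$ and that each column $h$ of $H$ has at most $K+1$ nonzero entries. Taking traces on the two eigenspaces gives $\tr(ZHH^T)\ge m(\frac32e^{-\eps}-\frac12e^\eps)\ge m/2$. On the other hand $h^TZh\le(K+1)\|h\|^2/\sqrt m$ for each column, and $\tr(HH^T)\le3m$. Therefore $K+1\ge\sqrt m/6$.

For (b), let $u=e_1+\dots+e_m$ and $f_i=e_i+e_{m+i}$, and take as inverse covariance matrix
\[
\Theta_t=\sum_{i=1}^mf_if_i^T+\eta uu^T+tI.
\]
Its entries are nonnegative and its diagonal is at least 1, so $\bar\lambda\le2+\eta m+t$. Fix $\eta>0$ with $2+\eta m<\lambda$. Suppose that for all small $t>0$ we had $H_tH_t^T\approx_\eps\Theta_t$ with fewer than $m$ nonzero entries in each column of $H_t$. These matrices are bounded, so they have a limit point $H$ as $t\to0$. It has the same sparsity, and its column space is the range of $\Theta_0$. Some column therefore equals $\sum\alpha_if_i+\gamma u$ with $\gamma\ne0$. Such a vector has a nonzero entry in each pair $\{i,m+i\}$, a contradiction. $\blacksquare$

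\section*{Appendix C: Theorem 4}

\pf Assume $\Sigma^{-1}=\Omega$. Theorems \ref{thm:equiv} and \ref{thm:depth} give an ordered $(\eps/2)$-paving $(V_1,\dots,V_r)$. Write $\Omega=LPL^T$, choose a diagonal $D\approx_{\eps/2}P$, and put $\eta=\eps/(12\sqrt\kappa)$. We approximate $L$ in two steps.

Fix $j$, and let $S=V_1\cup\dots\cup V_j$ and $T=V\setminus S$. We have $\Omega_{TS}\Omega_{SS}^{-1}=L_{TS}L_{SS}^{-1}$. So $L_{TV_j}$ consists of the columns indexed by $V_j$ of
\[
\Omega_{TS}\Omega_{SS}^{-1}=\frac{\Omega_{TS}}{\lambda_1(\Omega)}\sum_{i\ge0}\Big(I-\frac{\Omega_{SS}}{\lambda_1(\Omega)}\Big)^i.
\]
Keeping only the terms $i<m$ changes this matrix by at most $\kappa e^{-m/\kappa}$ in norm. Doing so for every $j$ gives a strictly block lower triangular matrix $Y$ with
\[
\|L-I-Y\|\le\sqrt r\,\kappa e^{-m/\kappa}\le\eta
\]
for some $m\le C\kappa\log(2\kappa/\eps)$.

Since $\lambda_1(\Omega)\ge1$, we have $|I-\Omega/\lambda_1(\Omega)|\le|\Omega|$ entrywise. Hence $|Y|\le N:=\sum_{i=1}^m|\Omega|^i$ entrywise. Choose a positive vector $w$ with $|\Omega|w\le\Lambda w$, taking $w=\mathbf 1$ if the row sums are at most $\Lambda$. Then $N$ is symmetric and $Nw\le Bw$, where $B=m\Lambda^m$.

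Write $Y=Y'+Y''$, where $Y'$ keeps the entries $(i,v)$ with $w_i\ge w_v$. The numbers $q_{iv}=|Y'_{iv}|w_i/(Bw_v)$ satisfy $\sum_iq_{iv}\le1$. Let $\zeta_v$ equal $Y'_{iv}e_i/q_{iv}$ with probability $q_{iv}$, and 0 with the remaining probability. Its mean is column $v$ of $Y'$, and
\[
\E\|\zeta_v\|^2=B\sum_i|Y'_{iv}|\frac{w_v}{w_i}\le B\sum_iN_{iv}\frac{w_i}{w_v}\le B^2.
\]
The matrix $\sum_v\E\zeta_v\zeta_v^T$ is diagonal, with entries $B\sum_v|Y'_{iv}|w_v/w_i\le B^2$. Let $k=\lceil16B^2/\eta^2\rceil$. By Lemma \ref{lem:sample}, $Y'$ is within $\eta/2$ of a matrix with at most $k$ nonzero entries per column, all in the support of $Y'$. The same argument applies to the transpose of $Y''$.

We obtain a block lower triangular matrix $\tilde L$, with identity diagonal blocks and at most $2kp$ other nonzero entries, such that $\|\tilde L-L\|\le2\eta$. Since $\|P\|\le\lambda_1(\Omega)$,
\[
\|\Omega^{-1/2}(\tilde L-L)P^{1/2}\|\le2\eta\sqrt\kappa=\eps/6.
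\]
Lemma \ref{lem:perturb} gives $\tilde LP\tilde L^T\approx_{\eps/2}\Omega$, and hence $\tilde LD\tilde L^T\approx_\eps\Omega$. The network with incidence matrix $\tilde LD^{1/2}$ has depth at most $r$ and at most $2kp$ edges, where $2k\le(2\kappa/\eps)^{C\kappa\log(2\Lambda)}$. If $w=\mathbf 1$ then $Y''=0$, and every vertex has at most $k$ parents. $\blacksquare$

\begin{thebibliography}{99}

\bibitem{BY} Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \textit{Annals of Probability} 21 (1993).

\bibitem{DG} S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \textit{Random Structures \& Algorithms} 22 (2003).

\bibitem{DTA} L. Duttweiler, S. W. Thurston and A. Almudevar. Spectral Bayesian network theory. arXiv:2210.07962 (2022).

\bibitem{DTA2} L. Duttweiler, S. W. Thurston and A. Almudevar. Testing sparsity assumptions in Bayesian networks. arXiv:2307.06406 (2023).

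\bibitem{EAR} I. Echave-Sustaeta Rodr\'iguez, A. Abiad and F. R\"ottger. Learning Gaussian graphical models under total positivity via spectral graph sparsification. arXiv:2605.17154 (2026).

\bibitem{EJ} E. Ezeunala and H. Jiang. Kadison--Singer in deterministic polynomial time. arXiv:2609.17266 (2026).

\bibitem{Gre} K. Gremban. \textit{Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems}. PhD thesis, Carnegie Mellon University (1996).

\bibitem{JSS} A. Jadbabaie, A. Saberi and S. Sra. Kadison--Singer partitions and Bilu--Linial graph signings in polynomial time. arXiv:2609.23855 (2026).

\bibitem{KLS} R. Kyng, K. Luh and Z. Song. Four deviations suffice for rank 1 matrices. \textit{Advances in Mathematics} 375 (2020).

\bibitem{KS} R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. \textit{Proceedings of FOCS} (2016).

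\bibitem{LPS} Y. T. Lee, R. Peng and D. A. Spielman. Sparsified Cholesky solvers for SDD linear systems. arXiv:1506.08204 (2015).

\bibitem{LZ} T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \textit{Ast\'erisque} 157--158 (1988).

\bibitem{MJW} D. M. Malioutov, J. K. Johnson and A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. \textit{Journal of Machine Learning Research} 7 (2006).

\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \textit{Annals of Mathematics} 182 (2015).

\bibitem{NPSS} A. Naor, Y. Peres, O. Schramm and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. \textit{Duke Mathematical Journal} 134 (2006).

\bibitem{Pan} C.-T. Pan. On the existence and computation of rank-revealing LU factorizations. \textit{Linear Algebra and its Applications} 316 (2000).

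\bibitem{RS} M. Ravichandran and N. Srivastava. Asymptotically optimal multi-paving. \textit{International Mathematics Research Notices} (2021).

\bibitem{SKO} F. Sch\"afer, M. Katzfuss and H. Owhadi. Sparse Cholesky factorization by Kullback--Leibler minimization. \textit{SIAM Journal on Scientific Computing} 43 (2021).

\bibitem{Zhang} F. Zhang, editor. \textit{The Schur Complement and Its Applications}. Springer (2005).

\end{thebibliography}

\end{document}
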